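# The Width Cost of Removing Spectral Bias with a Fixed Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed preconditioner built from the Neural Tangent Kernel (NTK) lets a sufficiently wide network learn high frequencies exponentially faster than gradient descent (GD). We show that tanh networks of any fixed depth must pay for this speedup in width. For high-frequency labels and width $m$, the NTK spectrum can be flattened down to level $\Theta(1/m)$ and no further. Below that level every interpolating weight vector is unstable, and training almost surely fails to converge to one. More generally, on data that resolve frequency $k$, every preconditioner chosen in advance has total cost $\exp(\Omega(k^{2/3}))$. Plain GD already attains this exponent for shallow networks on the circle. The lower bounds assume neither lazy training nor bounded weights. In contrast, a shallow network of nearly linear width can be trained in two steps if the preconditioner may change once.

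## 1 Introduction

Neural networks trained by GD fit the low frequencies of a target long before the high ones. For wide networks, the NTK explains this *spectral bias*: the time needed to learn an eigenvector of the kernel is inversely proportional to its eigenvalue (Jacot et al., 2018; Basri et al., 2019). With a smooth activation such as tanh, the eigenvalues decay faster than any polynomial in the frequency (Murray et al., 2023).

Geifman et al. (2024) proposed a simple remedy. Their preconditioned gradient descent (PGD) multiplies the residual by a matrix $S$ that is computed once, before training. They proved that the dynamics are then governed by $KS$ in place of the NTK matrix $K$, and deduced an exponential speedup for tanh. Their theorem holds above an unspecified width, which depends on $S$. Since each iteration costs at least the width, this leaves a basic question open:

> *How much speedup can a fixed preconditioner give a network of a given width?*

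It is not enough to show that the linearization breaks down, because the network might leave the kernel regime and still converge. We therefore study the possible endpoints of training. We prove that a tanh network cannot represent a high frequency without making its own tangent kernel large, either overall or at high frequencies. A preconditioner tuned to the initial kernel amplifies this growth and destabilizes every solution.

We make the following contributions.

1. We bound the high-frequency content of a tanh network by that of its tangent kernel, for all weights and all depths (Section 3).
2. We find, up to constants, the level to which the spectrum can be flattened before all solutions become unstable (Section 4.1).
3. We prove that every preconditioner chosen in advance has cost $\exp(\Omega(k^{2/3}))$, and that the exponent $2/3$ is optimal (Section 4.2).
4. We show that a single change of preconditioner removes this cost (Section 4.3).

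## 2 Preliminaries and Background

The inputs $X=\{x_1,\dots,x_n\}$ are distinct points of $\mathbb S^{d-1}$, with $d\ge2$, and the labels are $y\in\mathbb R^n$. Let $\sigma=\tanh$. The network has $L\ge1$ hidden layers of width $m$, in the NTK parametrization:
$$
z^{(1)}=W^{(1)}x+b^{(1)},\qquad z^{(l)}=\tfrac1{\sqrt m}W^{(l)}\sigma(z^{(l-1)})+b^{(l)},\qquad f(x,\mathbf w)=a_0+\tfrac1{\sqrt m}\sum_{j=1}^m a_j\sigma(z_j^{(L)}).
$$
All parameters $\mathbf w$ are trained. They are initialized independently, with law $\mathcal N(0,1)$ in the hidden layers and $\mathcal N(0,\nu)$ in the output layer, where $0<\nu\le1$. The constants $c,C>0$ depend only on $d,L,\nu$ and may change between occurrences. Norms are Euclidean or spectral unless marked.

Let $J(\mathbf w)$ be the Jacobian of $f(X,\mathbf w)\in\mathbb R^n$. We write $K(\mathbf w)=J(\mathbf w)J(\mathbf w)^T$ and $K_t=K(\mathbf w_t)$. The NTK matrix $K=\lim_{m\to\infty}K_0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and trace at most $Cn$. Given $\eta>0$ and $S\succ0$, PGD is the iteration
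$$
\mathbf w_{t+1}=\mathbf w_t-J(\mathbf w_t)^TPr_t,\qquad P=\eta S,\qquad r_t=f(X,\mathbf w_t)-y. \tag{1}
$$
An *interpolant* is a weight vector with $f(X,\mathbf w)=y$. It is *stable* if $\lambda_{\max}(K(\mathbf w)P)\le2$, or equivalently $K(\mathbf w)\preceq2P^{-1}$.

Let $\mathcal P_k\subseteq\mathbb R^n$ consist of the restrictions to $X$ of polynomials of degree at most $k$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal P_k^\perp$. We measure the high-frequency content of a vector $v$ and of a matrix $A\succeq0$ by
$$
\operatorname{dist}_k(v)=\|\Pi_kv\|,\qquad \mu_k(A)=\|\Pi_kA\Pi_k\|.
$$

**Definition 2.1.** The set $X$ *resolves degree* $k\ge1$ if every point of the sphere is within geodesic distance $1/(4k)$ of $X$. For $0<\epsilon\le1$, a vector $y$ is *$(\epsilon,k)$-rough* if $\operatorname{dist}_k(y)\ge\epsilon\sqrt n$.

For example, $n$ equally spaced angles $\vartheta_i$ on the circle resolve every degree $k\le n/13$. The labels $y_i=\sin(j\vartheta_i)$ are then $(1/\sqrt2,k)$-rough whenever $k<j<n/2$.

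## 3 Smooth Tangent Kernels Force Smooth Networks

The next result is deterministic and does not refer to training. Its proof uses only the last hidden layer and the output layer, so the earlier layers could be replaced by any architecture.

**Theorem 3.1.** *Suppose that $X$ resolves degree $k$. For an arbitrary weight vector $\mathbf w$, put $\tau=\operatorname{tr}K(\mathbf w)$ and $\mu=\mu_k(K(\mathbf w))$. If $m\mu\le1/16$, then for every integer $p\ge1$ and every $0<\rho\le1/4$,*
$$
\operatorname{dist}_{pk}\big(f(X,\mathbf w)\big)\le\sqrt{m\tau}\,\Big(\frac{2\sqrt\mu}{\rho}+\rho^p\Big). \tag{2}
$$
*Moreover, with no assumption on $\mu$, if $f(X,\mathbf w)$ is $(\epsilon,k)$-rough then*
$$
m^2(\tau/n)^2\mu\ge(\epsilon/5)^4. \tag{3}
$$

We outline the argument, which appears in Appendix A. The gradient with respect to $a_j$ shows that the activation $h_j$ of each neuron is close to a polynomial. This is insufficient, since a huge $a_j$ could magnify the error. However, the gradient with respect to the neuron's bias is proportional to $a_j(1-h_j^2)$, so a neuron with huge $a_j$ must be saturated at every input. A saturated neuron that is close to a polynomial cannot change sign. Its output is therefore an analytic function of its bias gradient, which the kernel also controls.

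Before training, the kernel has very little high-frequency content. The following bounds are proved in Appendix B.

**Lemma 3.2.**

1. *For every $k\ge1$, we have $\mu_k(K)\le Cn\,e^{-ck^{2/3}}$.*
2. *With probability at least $3/4$, we have $\operatorname{tr}K_0\le Cn$ and, for all $k\ge1$,*
$$\mu_k(K_0)\le Cn\log^d(2m)\,e^{-ck/\sqrt{\log 2m}}.$$

## 4 Provable Limits of NTK Based Preconditioning

We first record why stability matters. The lemma holds for every learning rate and is proved in Appendix C.

**Lemma 4.1.** *Fix $P\succ0$ and $y$. The starting points from which PGD converges to an unstable interpolant form a Lebesgue null set. Furthermore, if $\sum_t\|r_t\|<\infty$, then $\mathbf w_t$ converges to an interpolant.*

Hence, if there is no stable interpolant, then almost surely PGD does not converge to an interpolant, and its residual does not decay at any geometric rate. We then say that PGD *fails almost surely*.

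### 4.1 How Far the Spectrum Can Be Flattened

For $T\ge1$ and $\gamma\ge0$, call $P$ *$(T,\gamma)$-fast* if
$$P^{-1}\preceq T(K+\gamma I).$$
When $\gamma=0$, this says that $\lambda_{\min}(KP)\ge1/T$. This is the condition under which the slowest mode of the infinite-width dynamics decays within about $T$ steps. A positive $\gamma$ exempts the directions whose eigenvalues lie below $\gamma$. We do not require $P$ to commute with $K$.

**Theorem 4.2.** *Suppose that $X$ resolves degree $k$ and that $y$ is $(\epsilon,k)$-rough.*

1. *If a $(T,\gamma)$-fast $P$ has a stable interpolant, then*
$$m^2T^3\big(\gamma+ne^{-ck^{2/3}}\big)\ge c\epsilon^4.$$
2. *If in addition $k\ge C\log^{5/2}(2mnT/\epsilon)$, then $\gamma\ge c\epsilon^2/(mT^2)$.*
3. *Conversely, if $m\ge Cn$, $\lambda_{\max}(KP)\le2$ and $\|P\|\le cm$, then every label vector has a stable interpolant.*

Parts 1 and 2 follow by inserting the stability condition into Theorem 3.1. Part 3 uses one saturated neuron per input. The details are in Appendix C.

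The exponential speedup of Geifman et al. (2024, Corollary 4.4) comes from flattening the top $\ell$ eigenvalues of $K$. If $v_i$ are the eigenvectors, their choice is
$$
S=I-\sum_{i\le\ell}\Big(1-\frac{\lambda_{\ell+1}}{\lambda_i}\Big)v_iv_i^T,\qquad \eta=\frac2{\lambda_{\ell+1}+\lambda_n}. \tag{4}
$$
This $P$ is $(1,\lambda_{\ell+1})$-fast, and it satisfies $\lambda_{\max}(KP)\le2$ and $\|P\|\le2/\lambda_{\ell+1}$. Also, $\lambda_{\ell+1}\le\mu_k(K)$ whenever $\ell\ge\dim\mathcal P_k$, by the min-max principle. Theorem 4.2 therefore gives the following.

**Corollary 4.3.** *Let $X$ and $y$ be as in Theorem 4.2, and use (4).*

1. *If $\ell\ge\dim\mathcal P_k$, then PGD fails almost surely unless $m\ge c\epsilon^2n^{-1/2}e^{ck^{2/3}}$.*
2. *Let $m\ge Cn$ and $k\ge C\log^{5/2}(2mn/\epsilon)$. Stable interpolants exist if $\lambda_{\ell+1}\ge C/m$. If $\lambda_{\ell+1}<c\epsilon^2/m$, there are none, and PGD fails almost surely.*

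For fixed $\epsilon$, the largest speedup $\lambda_1/\lambda_{\ell+1}$ compatible with stability is thus $\Theta(mn)$ in the range of part 2. Here we used $n\le\lambda_1\le Cn$.

The appendix of Geifman et al. uses a scaling in which the biases and the first layer move more slowly, by a factor of order $m$. The corresponding kernel lies between constant multiples of $K(\mathbf w)/m$ and $K(\mathbf w)$. Part 1 of Theorem 4.2 then holds with $mT$ in place of $T$, so the bound remains exponential.

One might hope to obtain an approximate fit without converging. The next statement, also proved in Appendix C, shows that tiny errors in the computed residual throw the weights far away from any such fit.

**Proposition 4.4.** *Let $X$ and $y$ be as in Theorem 4.2, and let $P$ be $(T,0)$-fast. In the update (1), add independent $\mathcal N(0,\varsigma^2I)$ errors to $r_t$. The probability that some $t<N$ satisfies both $\|r_t\|\le\epsilon\sqrt n/2$ and $\|\mathbf w_{t+1}-\mathbf w_t\|\le B$ is at most*
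$$\frac{CNB\,mnT}{\epsilon\varsigma}\,e^{-ck^{2/3}}.$$

### 4.2 Cost Analysis

So far, speed was measured by the infinite-width prediction. We now use the actual convergence rate and allow an arbitrary preconditioner. For an integer $T\ge1$, we say that PGD has *halving time* $T$ from $\mathbf w_0$ if, for all labels with $\|r_0\|\le\sqrt n$,
$$\|r_t\|\le2^{-t/T}\|r_0\|\qquad\text{for all }t\ge T.$$
Running $T$ iterations requires at least $mnT$ neuron evaluations.

**Theorem 4.5.** *Suppose that $X$ resolves degree $k$. Let $P\succ0$ be any deterministic matrix, possibly depending on $X$ and $m$. If PGD has halving time $T$ with probability at least $1/2$ over the initialization, then*
$$mnT\ge c\exp\Big(c\max\Big\{k^{2/3},\ \frac{k}{\sqrt{\log 2m}}\Big\}\Big).$$

The proof, in Appendix D, plays two kinds of labels against each other. Fast progress on small residuals forces $P$ to be large at high frequencies. Such a $P$ then destabilizes all solutions for rough labels of unit size.

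**Proposition 4.6.** *For $L=1$ and $n\ge2$ equally spaced points on the circle, there are $m,T\le\exp(Cn^{2/3})$ such that plain GD with $\eta=1/(5n)$ has halving time $T$ with probability at least $1/2$.*

In this setting, the least cost over all preconditioners chosen in advance is therefore $\exp(\Theta(n^{2/3}))$. It is also $\exp(\Theta(n^{2/3}))$ for $S=I$. The exponential saving in iterations yields at most a polynomial saving in total cost.

### 4.3 An Algorithm That Changes the Preconditioner Once

The obstruction disappears if the preconditioner can adapt. Define
$$\mathcal E=\max_i\sum_{i'\ne i}\|x_i-x_{i'}\|^{-1}.$$
For points with separation $\Omega(n^{-1/(d-1)})$, we have $\mathcal E=O(n)$ when $d\ge3$ and $\mathcal E=O(n\log n)$ when $d=2$.

**Theorem 4.7.** *Let $L=1$, and suppose that $X$ resolves a sufficiently large constant degree. There is a vector $u\in\mathbb R^n$, depending only on $X$, with the following property. Let $0<\delta<1$ and $m\ge C\mathcal E\log(2n/\delta)$. Take one step of (1) with*
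$$P=\frac{R\,uu^T}{|u^Tr_0|}+\frac{I}{\|r_0\|},\qquad R=(2mn/\delta)^C\big(1+\big|\log\|r_0\|\big|\big),$$
*and all later steps with $P=K_1^{-1}$. With probability at least $1-\delta$, simultaneously for all labels with $u^Tr_0\ne0$, the matrix $K_1$ is invertible and*
$$\|r_t\|\le2^{-t}\|r_0\|\qquad\text{for all }t\ge2.$$

The first step saturates every neuron, in a direction random enough for the resulting sign patterns to span $\mathbb R^n$. The remaining problem is linear up to exponentially small terms. Appendix E contains the proof. Unlike the methods in Theorem 4.5, this one scales its first step using the residual. It also leaves the kernel regime, so it need not reproduce the NTK predictor.

## 5 Related Works

Flattening the top of a kernel spectrum goes back to Ma and Belkin (2017), and Geifman et al. (2024) carried it over to wide networks. Zhang et al. (2019) and Cai et al. (2019) analyzed Gauss-Newton methods, which recompute the preconditioner at every step, at widths polynomial in $1/\lambda_n$. Jiang et al. (2026) studied the effect of such methods on spectral bias. These analyses give sufficient conditions within the kernel regime. Empirically, Wenger et al. (2023) found that the conditions of Zhang et al. fail at practical widths. Hidekel and Raviv (2026) reported that measuring the kernel only at initialization degrades the preconditioned training of sinusoidal networks.

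The closest work in technique relates the stability of a minimum (Wu et al., 2018) to the smoothness of the network. Mulayoff et al. (2021), Nacson et al. (2023) and Liang et al. (2025) bounded weighted variation norms of stable shallow ReLU networks. Ma and Ying (2021) bounded input derivatives by parameter gradients and the norm of the first layer. We take from these papers the idea of excluding functions through stability. Their bounds use scalar measures of sharpness. Theorem 3.1 uses the high-frequency part of the kernel, involves no weight norm, and holds at every depth.

Lemma 4.1 follows the usual argument for avoiding unstable fixed points (Lee et al., 2019; Ahn et al., 2022). Crăciun and Ghoshdastidar (2025) proved the required non-singularity for almost every step size. We verify it for every step size in our setting.

Lower bounds for random features (Yehudai and Shamir, 2019) and for the gradient flow of shallow networks (Wojtowytsch and E, 2020; Zhang et al., 2023) rely on limiting the size or the movement of the weights. An exponentially large preconditioner removes such limits. To our knowledge, no earlier lower bound covers all fixed output-space preconditioners outside the kernel regime.

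Several supporting tools are borrowed. Lemma 3.2 uses the approximation of monomials due to Newman and Rivlin (1976), in the form given by Sachdeva and Vishnoi (2014). Murray et al. (2023) had obtained a decay bound with exponent $\sqrt k$. Proposition 4.6 uses the lazy training argument of Du et al. (2019). A large first step followed by a linear fit appears in Ba et al. (2022) and Damian et al. (2022), for learning directions in high dimension. Isolating one input by moving a hyperplane across it is a standard device (Oymak and Soltanolkotabi, 2020).

## 6 Conclusion

For tanh networks, a fixed preconditioner trades iterations for width. The spectrum can be flattened only to level $\Theta(1/m)$, and the total cost of a uniform convergence rate remains exponential in $k^{2/3}$. The obstruction comes from computing the preconditioner only once.

Our results have limits. The threshold $\Theta(1/m)$ is sharp for the existence of stable solutions, but we do not show that random initialization reaches them. Theorem 4.5 is a worst-case statement over labels. In exact arithmetic, we do not exclude a non-convergent trajectory that visits good fits. Finally, the bounds degrade polynomially in $\epsilon$, so they allow an exponentially strong lazy rescaling of the labels (Chizat et al., 2019) combined with $S=K_0^{-1}$.

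## References

- K. Ahn, J. Zhang, S. Sra. Understanding the unstable convergence of gradient descent. ICML, 2022.
- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning. NeurIPS, 2022.
- R. Basri, D. Jacobs, Y. Kasten, S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. NeurIPS, 2019.
- T. Cai et al. Gram-Gauss-Newton method: learning overparameterized neural networks for regression problems. Preprint, 2019.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- A. Crăciun, D. Ghoshdastidar. Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. arXiv:2510.24466, 2025.
- A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
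- A. Geifman, D. Barzilai, R. Basri, M. Galun. Controlling the inductive bias of wide neural networks by modifying the kernel's spectrum. TMLR, 2024.
- I. N. Hidekel, D. Raviv. Fast INR training by NTK preconditioning without the NTK. arXiv:2612.31098, 2026.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- S. Jiang, A. Voronin, E. Cyr, B. Southworth. On the convergence behavior of preconditioned gradient descent toward the rich learning regime. arXiv:2601.03162, 2026.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Mathematical Programming, 2019.
- T. Liang, D. Qiao, Y.-X. Wang, R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality. arXiv:2506.20779, 2025.
- C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS, 2021.
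- S. Ma, M. Belkin. Diving into the shallows. NeurIPS, 2017.
- R. Mulayoff, T. Michaeli, D. Soudry. The implicit bias of minima stability: a view from function space. NeurIPS, 2021.
- M. Murray, H. Jin, B. Bowman, G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. ICLR, 2023.
- M. Nacson, R. Mulayoff, G. Ongie, T. Michaeli, D. Soudry. The implicit bias of minima stability in multivariate shallow ReLU networks. ICLR, 2023.
- D. Newman, T. Rivlin. Approximation of monomials by lower degree polynomials. Aequationes Mathematicae, 1976.
- S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. IEEE JSAIT, 2020.
- S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. Foundations and Trends in TCS, 2014.
- J. Wenger, F. Dangel, A. Kristiadi. On the disconnect between theory and practice of neural networks. arXiv:2310.00137, 2023.
- S. Wojtowytsch, W. E. Can shallow neural networks beat the curse of dimensionality? arXiv:2005.10815, 2020.
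- L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning. NeurIPS, 2018.
- G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
- G. Zhang, J. Martens, R. Grosse. Fast convergence of natural gradient descent for over-parameterized neural networks. NeurIPS, 2019.
- S. Zhang, H. Zhao, Y. Zhong, H. Zhou. Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301, 2023.

## A Smoothness of the Network

**Lemma A.1.** *Suppose that $X$ resolves degree $k$. If $h\in\mathbb R^n$ satisfies $\sqrt3/2\le|h_i|\le1$ for all $i$ and $\operatorname{dist}_k(h)\le1/4$, then all entries of $h$ have the same sign. In particular, $\mathcal P_k\ne\mathbb R^n$.*

*Proof.* Choose a polynomial $\psi$ of degree at most $k$ with $|\psi(x_i)-h_i|\le1/4$, and let $M$ be its maximum modulus on the sphere. By Bernstein's inequality on great circles, $\psi$ is $kM$-Lipschitz in the geodesic distance. Hence $M\le5/4+M/4$, so $M\le5/3$. Everywhere on the sphere we then have $|\psi|\ge\sqrt3/2-1/4-5/12>0$. The sphere is connected, so $\psi$ has constant sign, and so does $h$. ∎

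**Proof of Theorem 3.1.** Let $h_j\in\mathbb R^n$ list the activations of neuron $j$ in the last hidden layer. With operations taken entrywise, put $q_j=\mathbf 1-h_j^2$ and $\phi_j=a_jq_j$. Keeping only the derivatives with respect to $a_0$, $a_j$ and $b_j^{(L)}$ gives
$$K(\mathbf w)\succeq\mathbf 1\mathbf 1^T+\frac1m\sum_jh_jh_j^T+\frac1m\sum_j\phi_j\phi_j^T.$$
It follows that $\tau\ge n$ and that, for all $\alpha\in\mathbb R^m$,
$$
\sum_j\|\phi_j\|^2\le m(\tau-n),\qquad \sum_j\operatorname{dist}_k(\phi_j)^2\le mn\mu\le m\tau\mu,\qquad \operatorname{dist}_k\Big(\sum_j\alpha_jh_j\Big)\le\sqrt{m\mu}\,\|\alpha\|. \tag{5}
$$
Also, $\operatorname{dist}_k(h_j)$ and $\operatorname{dist}_k(\phi_j)$ are at most $\sqrt{m\mu}\le1/4$.

Call neuron $j$ *saturated* if $|a_j|>1$ and $\|q_j\|_\infty\le\rho$. Every other neuron satisfies $a_j^2\le1+\|\phi_j\|^2/\rho^2$, so their squared output weights sum to at most $m\tau/\rho^2$. By (5), their total contribution to $f(X,\mathbf w)$ lies within $\sqrt{m\tau\mu}/\rho$ of $\mathcal P_k$.

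Now let $j$ be saturated. By Lemma A.1, $h_j=\pm\sqrt{\mathbf 1-q_j}$, with one sign for all entries. Let $\bar q_j$ be the projection of $q_j$ onto $\mathcal P_k$. Then
$$\|q_j-\bar q_j\|=\operatorname{dist}_k(\phi_j)/|a_j|\le1/4,$$
so the entries of $q_j$ and $\bar q_j$ lie in $[-1/2,1/2]$.

We have $\sqrt{1-s}=1-\sum_{i\ge1}\beta_is^i$, where $\beta_i>0$ and $\sum_i\beta_i=1$. Its Taylor polynomial $F$ of degree $p$ therefore satisfies $|\sqrt{1-s}-F(s)|\le|s|^{p+1}$ and $|F'(s)|\le1$ for $|s|\le1/2$. Since $F(\bar q_j)\in\mathcal P_{pk}$,
$$
\operatorname{dist}_{pk}(a_jh_j)\le|a_j|\big(\rho^p\|q_j\|+\|q_j-\bar q_j\|\big)=\rho^p\|\phi_j\|+\operatorname{dist}_k(\phi_j).
$$
By Cauchy-Schwarz and (5), the total contribution of the saturated neurons lies within $\sqrt{m\tau}(\rho^p+\sqrt\mu)$ of $\mathcal P_{pk}$. The term $a_0\mathbf 1$ belongs to $\mathcal P_{pk}$. Adding the contributions proves (2).

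If $m\mu>1/16$, then (3) follows from $\tau\ge n$. Otherwise take $p=1$ and $\rho=\mu^{1/4}/2$ in (2), or let $\rho\to0$ if $\mu=0$. This gives $\epsilon\sqrt n\le5\sqrt{m\tau}\,\mu^{1/4}$, which is (3). ∎

## B Spectral Decay at Initialization

We use that $|\sigma|\le1$ and $|\sigma'|\le2$ on the strip $|\operatorname{Im}z|\le\pi/4$. In particular, Cauchy's estimate gives $|\sigma^{(p)}|\le p!\,(4/\pi)^p$ on $\mathbb R$.

**Proof of Lemma 3.2, part 1.** By the NTK recursion (Jacot et al., 2018), $K_{ii'}=\kappa(x_i\cdot x_{i'})$ with $\kappa=\Theta_{L+1}$, where
$$
\Sigma_1(s)=\Theta_1(s)=1+s,\qquad \Sigma_{l+1}=1+\Psi_l\circ\Sigma_l,\qquad \Theta_{l+1}=\Sigma_{l+1}+\nu_l\,\Theta_l\cdot(\Psi_l'\circ\Sigma_l).
$$
Here $\nu_L=\nu$ and $\nu_l=1$ for $l<L$. The function $\Psi_l(t)$ is $\mathbb E[\sigma(U)\sigma(V)]$, for centered Gaussians $U,V$ with variances $\Sigma_l(1)$ and covariance $t$. The formulas of Mehler and Price give
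$$
\Psi_l(t)=\sum_{j\ge0}\frac{(\mathbb E\sigma^{(j)}(U))^2}{j!}\,t^j,\qquad \Psi_l^{(p)}(t)=\mathbb E[\sigma^{(p)}(U)\sigma^{(p)}(V)]. \tag{6}
$$
Thus $|\Psi_l^{(p)}|\le C^{p+1}p!^2$. Bounds of this form define the Gevrey class of order two, which is closed under differentiation, sums, products and composition. Consequently,
$$\kappa(s)=\sum_j\alpha_js^j,\qquad \alpha_j\ge0,\qquad \kappa^{(p)}(1)\le C^{p+1}p!^2.$$
For later use, note that $\alpha_0\ge1+\Psi_L(1)>1$ and $K\succeq\alpha_0\mathbf 1\mathbf 1^T$.

For $p\le N/2$, the derivative bound gives $\sum_{j\ge N}\alpha_j\le C^{p+1}p!^2(2/N)^p$. With $p=\lfloor c\sqrt N\rfloor$, this is at most $Ce^{-c\sqrt N}$.

For $j<N$, write $\cos^j\vartheta=\mathbb E\cos(Y_j\vartheta)$, where $Y_j$ is a sum of $j$ independent random signs. Discarding the event $|Y_j|>k$ leaves a polynomial of degree at most $k$ in $\cos\vartheta$. By Hoeffding's inequality, the error is at most $2e^{-k^2/(2N)}$.

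Taking $N=\lceil k^{4/3}\rceil$, we obtain a polynomial $\psi$ of degree at most $k$ with $|\kappa-\psi|\le Ce^{-ck^{2/3}}$ on $[-1,1]$. The columns of the matrix $(\psi(x_i\cdot x_{i'}))$ lie in $\mathcal P_k$. Hence $\mu_k(K)\le n\sup|\kappa-\psi|$. ∎

**Proof of Lemma 3.2, part 2.** Let $s=c_0/\sqrt{\log2m}\le1$, and let
$$D=\{\zeta\in\mathbb C^d:\ |\operatorname{Re}\zeta_i|\le2,\ |\operatorname{Im}\zeta_i|\le s\ \text{ for all }i\}.$$
Put $u^{(0)}(\zeta)=\zeta$ and $u^{(l)}=\sigma(z^{(l)})/\sqrt m$, so that $z^{(l)}=W^{(l)}u^{(l-1)}+b^{(l)}$. We show by induction that $|\operatorname{Im}z_j^{(l)}|\le\pi/4$ on $D$, and that $u^{(l)}$ is holomorphic and $C$-Lipschitz there. The constants in this induction do not depend on $c_0$.

Since $u^{(l-1)}$ is Lipschitz and real at real points, $\|\operatorname{Im}u^{(l-1)}\|\le Cs$ on $D$. Given the earlier layers, each $\operatorname{Im}z_j^{(l)}(\zeta)$ is therefore a centered Gaussian of variance at most $Cs^2$. Take a net of $D$ with mesh $c/\sqrt m$ and at most $(Cm)^d$ points. With conditional probability at least $1-1/(8L)$, both of the following hold:

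- $\|W^{(l)}\|\le C\sqrt m$;
- $|\operatorname{Im}z_j^{(l)}|\le Cs\sqrt{\log2m}=Cc_0$ on the net, for all $j$.

Then $z^{(l)}$ is $C\sqrt m$-Lipschitz, so $|\operatorname{Im}z_j^{(l)}|\le Cc_0+\pi/8\le\pi/4$ on $D$ if $c_0$ is small. Since $\sigma$ is 2-Lipschitz on the strip, this completes the induction.

With probability at least $7/8$, we also have $\|a\|\le C\sqrt m$. On all these events, backpropagation gives $\|\nabla_{\mathbf w}f(\zeta,\mathbf w_0)\|\le C$ on $D$. In particular, $\operatorname{tr}K_0\le Cn$.

The set $D$ contains the product of $d$ ellipses $\{\cos\vartheta:|\operatorname{Im}\vartheta|\le s/2\}$. Hence the tensor Chebyshev coefficient of $\nabla_{\mathbf w}f(\cdot,\mathbf w_0)$ with multi-index $\alpha$ has norm at most $Ce^{-s|\alpha|/2}$. Truncating at total degree $k$ causes an error of at most $Cs^{-d}e^{-sk/4}$ on $[-1,1]^d$. Therefore
$$\mu_k(K_0)=\|\Pi_kJ(\mathbf w_0)\|^2\le Cns^{-2d}e^{-sk/2}.\qquad∎$$

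## C Instability of PGD

**Proof of Lemma 4.1.** Write (1) as $\mathbf w_{t+1}=G(\mathbf w_t)$, where $G=\mathrm{id}-\nabla\mathcal L$ and $\mathcal L=\frac12r^TPr$.

*Preimages of null sets are null.* It suffices to show that the analytic function $\det DG$ is not identically zero, since $G$ is then a local diffeomorphism outside a closed null set. Put $\beta=\mathbf 1^TP\mathbf 1>0$. Set all parameters to zero except $b^{(L)}=b\mathbf 1$, and let $b\to\infty$. The Hessian of $\mathcal L$ tends to a rank-one matrix with eigenvalue $2\beta$. So $\det DG\to1-2\beta$, which settles the case $\beta\ne1/2$.

If $\beta=1/2$, set all parameters to zero except $a_0$. The only nonzero first derivative of $f$ is then $\partial_{a_0}f=1$. The only nonzero second derivatives pair $a_j$ with $b_j^{(L)}$ and, if $L=1$, with row $j$ of $W^{(1)}$. The eigenvalues of $\nabla^2\mathcal L$ thus belong to $\{1/2,0,\pm\|g\|\}$, where $g$ is a vector with a coordinate equal to $m^{-1/2}\mathbf 1^TP(a_0\mathbf 1-y)$. For large $a_0$, none of them equals 1.

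*Trapped points form a null set.* At an unstable interpolant, $DG=I-J^TPJ$ is symmetric and has an eigenvalue below $-1$. Let $U$ be the span of the eigenvectors whose eigenvalues have modulus greater than 1. Write the smallest of these moduli as $1+4\delta$. Choose a closed ball around the interpolant on which $DG$ differs from its central value by at most $\delta$.

Suppose that two points of the ball have difference $\Delta\ne0$ with $\|\Delta_U\|\ge\|\Delta_{U^\perp}\|$. The difference $\Delta'$ of their images satisfies
$$\|\Delta'_U\|\ge(1+2\delta)\|\Delta_U\|\ge\|\Delta'_{U^\perp}\|.$$
Iterating, we see that the two orbits cannot both stay in the ball. The closed set of points whose orbits stay in the ball therefore meets each translate of $U$ at most once. By Fubini's theorem, it is null.

The interiors of countably many such balls cover all unstable interpolants. An orbit converging to one of these interpolants eventually enters one of the corresponding null sets. Taking preimages under the iterates of $G$ proves the first claim.

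*Summable residuals.* The activations are bounded, so the output layer moves by $O(\|r_t\|)$ per step and converges. Once the layers above layer $l$ are known to be bounded, layer $l$ also moves by $O(\|r_t\|)$ per step. Downward induction shows that $\mathbf w_t$ converges, and its limit has zero residual. ∎

**Proof of Theorem 4.2.** In parts 1 and 2, a stable interpolant satisfies $K(\mathbf w)\preceq2T(K+\gamma I)$. We may assume $\gamma\le1$, since both conclusions are otherwise immediate. By Lemma 3.2, for every degree $k'$,
$$\operatorname{tr}K(\mathbf w)\le CTn,\qquad \mu_{k'}(K(\mathbf w))\le2T\big(\gamma+Cne^{-ck'^{2/3}}\big). \tag{7}$$

*Part 1.* Substitute (7), with $k'=k$, into (3).

*Part 2.* Suppose that $\gamma<c_1\epsilon^2/(mT^2)$, where $c_1$ is a small constant. Put
$$A=\log(2mnT/\epsilon),\qquad k'=\lceil C_1A^{3/2}\rceil,\qquad p=\lceil C_1A\rceil.$$
For large $C_1$, (7) gives $\mu_{k'}(K(\mathbf w))\le4c_1\epsilon^2/(mT)\le1/(16m)$. The hypothesis on $k$ ensures that $pk'\le k$, and in particular $X$ resolves degree $k'$. Applying (2) with $\rho=1/4$ yields
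$$\epsilon\sqrt n\le\operatorname{dist}_{pk'}(y)\le C\sqrt n\,\big(\sqrt{c_1}\,\epsilon+\sqrt{mT}\,4^{-p}\big).$$
This is false when $c_1$ is small and $C_1$ is large.

*Part 3.* Choose $\delta>0$ with $x_i\cdot x_j<1-\delta$ for all $i\ne j$. For $j\le n$, set
$$z_j^{(1)}=R(x_j\cdot x-1+\delta),\qquad z_j^{(l)}=R\,\sigma(z_j^{(l-1)})\quad(l\ge2).$$
Set all other hidden parameters to zero, and set $a_j=0$ for $j>n$. As $R\to\infty$, we have $h_j\to2\mathbf e_j-\mathbf 1$ for $j\le n$. These limits, together with $\mathbf 1$, span $\mathbb R^n$. So for large $R$ we can interpolate $y$ with weights $a_0,\dots,a_n$ that stay bounded. All derivatives with respect to hidden parameters tend to zero, because $\sigma'$ decays exponentially. Hence
$$K(\mathbf w)\longrightarrow\Big(1+\frac{n-4}m\Big)\mathbf 1\mathbf 1^T+\frac4mI.$$
The hypotheses give $2P^{-1}\succeq K\succeq\alpha_0\mathbf 1\mathbf 1^T$ and $2P^{-1}\succeq2I/(cm)$. Since $\alpha_0>1$, we can fix $t\in(0,1)$ with $(1-t)\alpha_0>1$. Then
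$$2P^{-1}\succeq(1-t)\alpha_0\mathbf 1\mathbf 1^T+\frac{2t}{cm}I.$$
The right side strictly dominates the limit of $K(\mathbf w)$ when $m\ge Cn$ and $c<t/2$. ∎

**Proof of Proposition 4.4.** Suppose that $\|r_t\|\le\epsilon\sqrt n/2$, so that $f(X,\mathbf w_t)$ is $(\epsilon/2,k)$-rough. Let $\Lambda=\lambda_{\max}(K_tP)$. Then $K_t\preceq\Lambda TK$, and (3) with Lemma 3.2 gives
$$m^2(\Lambda T)^3\,ne^{-ck^{2/3}}\ge c\epsilon^4.$$
Since $\lambda_{\min}(P)\ge1/(CTn)$, we obtain
$$\|J(\mathbf w_t)^TP\|\ge\sqrt{\Lambda\lambda_{\min}(P)}\ge\frac{c\epsilon\,e^{ck^{2/3}}}{mnT}.$$
Given the past, the component of the next step along the top left singular vector of $J(\mathbf w_t)^TP$ is Gaussian, with standard deviation $\varsigma\|J(\mathbf w_t)^TP\|$. It lies in $[-B,B]$ with probability at most $B$ divided by this standard deviation. A union bound over $t<N$ finishes the proof. ∎

## D Cost Analysis

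**Proof of Theorem 4.5.** Fix an initialization that has halving time $T$ and satisfies part 2 of Lemma 3.2. One exists because $1/2+3/4>1$. The matrix $K_0P$ is similar to a positive semidefinite matrix. Let $\lambda$ be its smallest eigenvalue, with eigenvector $v$.

For the labels $y=f(X,\mathbf w_0)-sv$, differentiating the first $T$ steps at $s=0$ gives
$$r_T=s(1-\lambda)^Tv+O(s^2).$$
Thus $|1-\lambda|^T\le1/2$, which forces $\lambda\ge1/(2T)$. Equivalently, $P^{-1}\preceq2TK_0$.

Every stable interpolant, for any labels, therefore satisfies $K(\mathbf w)\preceq4TK_0$ for this fixed matrix $K_0$. If some $(1/2,k)$-rough vector has a stable interpolant, then (3) and Lemma 3.2 give
$$m^2T^3n\log^d(2m)\ge c\,e^{ck/\sqrt{\log2m}}. \tag{8}$$

Suppose that no such vector has one. By Lemma 4.1 and Fubini's theorem, for almost every initialization, almost every $(1/2,k)$-rough $y$ has $\sum_t\|r_t\|=\infty$. Since $\mathcal P_k\ne\mathbb R^n$, every ball of radius $\sqrt n$ contains a nonempty open set of such vectors. The probability of halving time $T$ would then be zero, a contradiction. So (8) holds.

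As $\log^d(2m)\le Cm$, we get $mnT\ge ce^{ck/\sqrt{\log2m}}$. If $\log2m\le k^{2/3}$, this is at least $ce^{ck^{2/3}}$. Otherwise $m\ge\frac12e^{k^{2/3}}$ already. ∎

Both upper bounds use the following estimate. Suppose that $\|J-J_*\|\le\Delta$ and $\|J\|,\|J_*\|\le M$ on the segment from $\mathbf w_t$ to $\mathbf w_{t+1}$. If $\bar J$ is the average of $J$ on that segment, then $r_{t+1}=(I-\bar JJ(\mathbf w_t)^TP)r_t$. Hence
$$\|r_{t+1}\|\le\big(\|I-J_*J_*^TP\|+2M\Delta\|P\|\big)\|r_t\|. \tag{9}$$

**Proof of Proposition 4.6.** We first bound $\lambda_n$ from below. Choose an odd integer $j\in[n^{4/3},n^{4/3}+2]$, and let $U\sim\mathcal N(0,2)$. The identity $\tanh z=\int_0^\infty\frac{\sin\omega z}{\sinh(\pi\omega/2)}\,d\omega$ gives
$$|\mathbb E\sigma^{(j)}(U)|=\int_0^\infty\frac{\omega^je^{-\omega^2}}{\sinh(\pi\omega/2)}\,d\omega\ge(j/2)^{j/2}e^{-j/2-C\sqrt j},$$
where we kept only $\omega\in[\sqrt{j/2},\sqrt{j/2}+1]$. By (6) and Stirling's formula, $K$ dominates $e^{-C\sqrt j}$ times the circulant matrix with entries $\cos^{2j}((\vartheta_i-\vartheta_{i'})/2)$. At frequency $|\ell|\le n/2$, this circulant has eigenvalue at least
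$$4^{-j}\binom{2j}{j+\ell}\ge\frac{e^{-2\ell^2/j}}{2j+1}.$$
Therefore $\lambda:=\min\{1,\lambda_n\}\ge e^{-Cn^{2/3}}$.

Take $m=\lceil(Cn/\lambda)^8\rceil$. Since $\mathbb E\|K_0-K\|_F^2\le Cn^2/m$, with probability at least $1/2$ we have $\|K_0-K\|\le\lambda/2$ and $\max_j|a_j|\le m^{1/4}$. As $\kappa(1)\le4$, it follows that $\|K_0\|\le5n$ and $\|I-\eta K_0\|\le1-\lambda/(10n)$.

Consider the ball of radius $12n/\lambda$ around $\mathbf w_0$. There, the Hessian of each $f(x_i,\cdot)$ is block diagonal, with blocks of norm at most $Cm^{-1/4}$. Hence $\|J-J(\mathbf w_0)\|\le\lambda/(24\sqrt n)$ and $\|J\|\le3\sqrt n$ on the ball. By (9), each step within the ball contracts the residual by the factor $1-\lambda/(20n)$. For $\|r_0\|\le\sqrt n$, the step lengths then sum to at most $\frac35\cdot20n/\lambda=12n/\lambda$. By induction the iterates stay in the ball, and $T=\lceil20n/\lambda\rceil$ suffices. ∎

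## E Training with Two Preconditioners

We prove Theorem 4.7. Write $\tilde x=(x,1)$, and let $\omega_j\sim\mathcal N(0,I_{d+1})$ collect the initial weights and bias of neuron $j$.

**Step 1: the vector $u$.** Fix $p_0,\dots,p_{d+1}\in\mathbb S^{d-1}$ such that any $d+1$ of the vectors $\tilde p_i$ are linearly independent. Then $\sum_i\beta_i\tilde p_i=0$ for some coefficients $\beta_i$, all nonzero. Put
$$\omega_*=(p_0,-1),\qquad u_i=\frac{\beta_i}{\sigma'(\omega_*\cdot\tilde p_i)},\qquad g(\omega)=\sum_iu_i\,\sigma'(\omega\cdot\tilde p_i)\,\tilde p_i.$$
Then $g(\omega_*)=0$. The number $\sigma''(\omega_*\cdot\tilde p_i)$ vanishes exactly when $i=0$, so
$$Dg(\omega_*)=\sum_{i\ge1}u_i\,\sigma''(\omega_*\cdot\tilde p_i)\,\tilde p_i\tilde p_i^T$$
is invertible.

Now move each $p_i$ to a nearest point of $X$, keeping the coefficients $u_i$. Let $u\in\mathbb R^n$ have these coefficients at those points and zeros elsewhere. If $X$ resolves a large enough constant degree, this is a small $C^1$ perturbation of $g$ near $\omega_*$. By the inverse function theorem, the image under $g$ of a fixed ball around $\omega_*$ still contains a fixed ball around 0. Since $g$ is $C$-Lipschitz, the law of $g(\omega_j)$ dominates $c$ times Lebesgue measure on the latter ball.

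**Step 2: the sign patterns span.** Let $s_j=(\operatorname{sign}(g(\omega_j)\cdot\tilde x_i))_{i\le n}$. Write $g(\omega_j)$ as a positive multiple of $(\xi,-b)$ with $\|\xi\|=1$. By Step 1, the law of $(\xi,b)$ dominates $c$ times the uniform law on $\mathbb S^{d-1}\times[-2,2]$.

Put $\Delta=c/\mathcal E\le1$. Call $\xi$ *good for $i$* if $|\xi\cdot(x_i-x_{i'})|>2\Delta$ for all $i'\ne i$. By a union bound, a uniform $\xi$ is good for $i$ with probability at least $1-C\Delta\mathcal E\ge1/2$. For such $\xi$, consider the two intervals of values of $b$ that have length $\Delta$ and adjoin $\xi\cdot x_i$. The sign pattern is constant on each, and the two patterns differ by $2\mathbf e_i$. For a given $\xi$, the intervals of different good indices are disjoint.

A subspace $V$ of codimension $\ell$ omits at least $\ell$ of the vectors $\mathbf e_i$. For each of these, one of the two patterns lies outside $V$. Thus $\Pr(s_j\notin V)\ge c\ell/\mathcal E$. The expected codimension of the span of $s_1,\dots,s_m$ is therefore at most $n(1-c/\mathcal E)^m\le\delta/2$. So the patterns span $\mathbb R^n$ with probability at least $1-\delta/2$.

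**Step 3: a polynomial margin.** Fix $x\in X$ and write $\omega=(w,b)$. Put
$$\alpha_i=u_i(1+p_i\cdot x),\qquad t_i=e^{2w\cdot p_i},\qquad s=e^{2b}.$$
The points $p_i$ are separated by a constant, so some index $i$ has $|\alpha_i|\ge c$. We have
$$g(\omega)\cdot\tilde x=\frac{N(s)}{\prod_l(1+t_ls)^2},\qquad N(-1/t_i)=-4\alpha_i\prod_{l\ne i}(1-t_l/t_i)^2,$$
where $N$ is a polynomial of degree at most $2d+3$ whose coefficients do not depend on $b$. Let $0<\theta<1/2$. With probability at least $1-C\theta$, all of the following hold:

- $s$ and all $t_l$ lie in $[\theta^C,\theta^{-C}]$;
- $|w\cdot(p_i-p_l)|\ge\theta$ for all $l\ne i$;
- $s$ is at distance at least $\theta$ from every root of $N$. Here we use that $s$ has a bounded density and is independent of $w$.

On this event, $|N(-1/t_i)|\ge\theta^C$. Every root $\zeta$ also satisfies $|s-\zeta|\ge\theta^C|-1/t_i-\zeta|$. Factoring $N$ gives $|g(\omega)\cdot\tilde x|\ge\theta^C$.

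Take $\theta=c\delta/(mn)$, and use a union bound together with Gaussian bounds on the initial weights. For some $B=(2mn/\delta)^C$, with probability at least $1-\delta/2$,
$$\|\mathbf w_0\|\le B,\qquad |m^{-1/2}a_j\,g(\omega_j)\cdot\tilde x_i|\ge1/B\quad\text{for all }i,j.$$
The events in Steps 2 and 3 do not depend on the labels. We assume both from now on.

**Step 4: the dynamics.** In the first step, $Pr_0=\pm Ru+r_0/\|r_0\|$. The new preactivations are therefore
$$\mp Rm^{-1/2}a_j\,g(\omega_j)\cdot\tilde x_i+O(B^C).$$
Also, $\|\mathbf w_1\|\le B^CR$ and $\|r_1\|\le\|r_0\|+B^CR$. Put $\Gamma=R/(2B)$ and $M=e^{\Gamma/10}$. If the exponent in the definition of $R$ is large enough, all new preactivations have modulus at least $\Gamma+2$, and
$$M\ge\max\big\{C\sqrt n,\ 4(mn)^n,\ \|\mathbf w_1\|,\ \|r_1\|,\ 1/\|r_0\|\big\}.$$

Let $H$ be the $n\times m$ matrix of signs of these preactivations. Its columns are $\pm s_j$, so $HH^T$ is a positive definite integer matrix of trace $mn$. Its determinant is at least 1, and hence its smallest eigenvalue is at least $(mn)^{1-n}$.

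Let $J_\infty=[\mathbf 1,\ H/\sqrt m,\ 0]$, where the zero block corresponds to the hidden layer. Let $\mathcal D$ be the convex set on which the hidden parameters are within distance 1 of those of $\mathbf w_1$ and the output layer has norm at most $M^{10}$. On $\mathcal D$, all preactivations keep their signs and have modulus at least $\Gamma$. Since $1-|\sigma(z)|$ and $\sigma'(z)$ are at most $4e^{-2|z|}$,
$$\|J-J_\infty\|\le C\sqrt n\,e^{-\Gamma}\le M^{-9}\qquad\text{and}\qquad\|J\|\le M\qquad\text{on }\mathcal D.$$
The smallest singular value of $J_\infty$ is at least $2M^{-1/2}$. So $K_1$ is invertible, with $\|K_1^{-1}\|\le M$.

Apply (9) with $J_*=J(\mathbf w_1)$ and $P=K_1^{-1}$. Each step within $\mathcal D$ contracts the residual by a factor of at most $4M^{-7}\le M^{-6}$. The residual norms from time 1 onward then sum to at most $2M$. In total, the output layer moves by at most $2M^3$ and the hidden layer by at most $2M^{-7}$. By induction the iterates remain in $\mathcal D$. For $t\ge2$, we conclude that
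$$\|r_t\|\le M^{-6(t-1)}\|r_1\|\le M^{8-6t}\|r_0\|\le2^{-t}\|r_0\|.\qquad∎$$
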